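# Multilayer perceptrons: Approximation order and the asymptotically exact number of hidden units

Claude

*Autonomous unpublished manuscript*

Abstract—**This paper determines the leading term of the smallest number of hidden units with which a multilayer perceptron (MLP) can match every Taylor polynomial of degree $N$ in $d$ variables. The result holds for every fixed $N\ge3$, as $d\to\infty$, and for every smooth non-polynomial activation function. Let $D=\binom{d+N}{N}$ and $H=\binom{d+\lfloor N/2\rfloor}{\lfloor N/2\rfloor}$. For even $N$ the minimum is $(2+o(1))\sqrt D$, so Trenn's necessary number is asymptotically sufficient. For odd $N$ it is $(1+o(1))D/(2H)$, which exceeds Trenn's number by a factor of order $\sqrt d$. For odd $N\ge5$, three hidden layers attain this value, whereas two hidden layers need asymptotically twice as many units.**

Index Terms—**multilayer perceptron, approximation order, necessary and sufficient number of hidden units, number of hidden layers**

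## I. Introduction

Multilayer perceptrons (MLPs) often serve as models of a nonlinear system near an operating point. A natural measure of such a model is its *approximation order*, the order up to which its derivatives agree with those of the system at that point. Two questions arise when an architecture is chosen:

- How many hidden units are necessary and sufficient to reach order $N$ for every smooth function of $d$ inputs?
- Over how many layers should these units be distributed?

Trenn [1] compared the number of network parameters with the number $D=\binom{d+N}{N}$ of Taylor coefficients. Except when $D$ is small relative to $d$, his main theorem states that at least

$$2\sqrt{D+2(d+1)}-d-3 \tag{1}$$

hidden units are necessary. He also showed that more than two hidden layers never increase the number of parameters obtainable from a given number of units. He left the question of sufficiency open.

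This paper answers both questions, including the leading constant, for every fixed $N\ge3$ and $d\to\infty$ (Theorem 11). For even $N$, the bound (1) is asymptotically attained. For odd $N$, it is replaced by a larger explicit bound, which is asymptotically attained. For odd $N\ge5$, the parameter count also suggests the wrong depth: a third hidden layer halves the number of units, and further layers do not change the leading term.

The approximation theory of MLPs is surveyed in [2]. Rolnick and Tegmark [3] study the effect of depth for monomials and other special polynomials. For particular activation functions, arbitrary polynomials can be represented with $O(D)$ units [4], [5]. For the related task of interpolation at generic points, Madden [6] gives necessary and sufficient numbers of units which differ asymptotically by a factor of two. His proof passes from a surjective derivative to a surjective map by doubling a layer, and a similar doubling gives the bound of Blekherman and Teitler [7] on maximal rank. That loss has to be avoided here.

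Square-root bounds are also known in algebraic complexity. Lovett [8] computes every polynomial with $\sqrt D\,(dN)^{O(1)}$ multiplications, and Yabe [9] bounds the number of products of degree-$k$ forms needed for a generic form of degree $2k$. Splitting each monomial into two halves, as in these works, is the starting point of the constructions below. For $N=2k$, however, computing all monomials of degree $k$ already exceeds (1) by the factor $\frac12\binom{2k}{k}^{1/2}$. Further sources are credited where they are used.

The necessary conditions in this paper hold for all $d$. The sufficient conditions are asymptotic in $d$ for fixed $N$. As in [1], the weights are unrestricted and training is not considered.

Section II defines the MLP and gives rules for simulating polynomials. Section III shows how such simulations yield an exact approximation order. Section IV derives the main result step by step. All proofs are collected in the Appendix.

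The following notation is used. Throughout,

$$k=\lfloor N/2\rfloor,\qquad p=d+1,\qquad D=\binom{d+N}{N},\qquad H=\binom{d+k}{k}.$$

The space of real forms (homogeneous polynomials) of degree $r$ in $p$ variables is $S_r$, so $\dim S_N=D$ and $\dim S_k=H$. The Taylor polynomial of degree $N$ of $f$ at zero is $\mathcal T_N\{f\}$. Further, $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$, and $a\sim b$ means $a/b\to1$ as $d\to\infty$. Implied constants may depend on $N$. A property is *generic* if it holds on a nonempty Zariski open set.

## II. The multilayer perceptron (MLP)

The activation function $\sigma\in\mathcal C^\infty(\mathbb R\to\mathbb R)$ is fixed and is not a polynomial. The network model is that of [1].

**Definition 1 (MLP):** An architecture is a tuple $(n_0,n_1,\dots,n_h)$ with $n_0=d$. It has $h$ hidden layers and $n=n_1+\dots+n_h$ hidden units. Its MLP functions are

$$f_{\rm MLP}(x)=w\cdot z^h,\qquad z^i=\sigma(W^iz^{i-1}+b^i)\in\mathbb R^{n_i},\qquad z^0=x,$$

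where $\sigma$ acts componentwise and $W^i,b^i,w$ are the parameters.

Polynomials will be obtained as limits of networks, and these limits must be uniform in the coefficients.

**Definition 2 (Realizable family, cost):** A *family* is a map $F(\lambda,z)$ between Euclidean spaces whose derivatives in the input $z$ of orders $0,\dots,N$ exist and are jointly continuous in $(\lambda,z)$. Convergence of families means uniform convergence of these derivatives on compact sets.

A family is *realizable with widths* $(n_1,\dots,n_h)$ if it is a limit of families computed by networks with these hidden layers. Here the networks have an affine, possibly vector valued, output map, and all their parameters depend continuously on $\lambda$. The *cost* of a family is the least width with which it is realizable by one hidden layer.

Three rules follow from the definition.

- A limit of families realizable with given widths is realizable with those widths, by a diagonal argument.
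- If $F$ and $G$ are realizable, then $G(\lambda,F(\lambda,z))$ is realizable with the concatenated widths. Indeed, the two adjacent affine maps merge, and convergence is preserved by the chain rule.
- The cost of a combined list of outputs is at most the sum of the costs. Affine maps of the inputs or outputs, with coefficients continuous in $\lambda$, do not increase the cost.

Extracting powers from the Taylor expansion of $\sigma$ is a classical device [2], [3]. It is needed in the following form.

**Lemma 3 (Cost of polynomials):** Fix $r\ge1$. All coefficients below may depend continuously on $\lambda$.

1) Let $g_1,\dots,g_w$ be linear forms and $(c_{ij})$ a matrix. Let $P_r$ be the list of the sums $\sum_jc_{ij}g_j^s$, for all $i$ and $0\le s\le r$. Then $\operatorname{cost}(P_r)\le w+\operatorname{cost}(P_{r-1})$.
2) Any list of polynomials of degree at most $r$ in $q$ variables has cost $O(q^r)$.
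3) A sum of $w$ products, each of at most $r$ affine forms, has cost $O(w)$.

The implied constants depend only on $r$.

## III. Approximation order

**Definition 4 (Approximation order, minimal size):** An architecture *achieves order* $N$ if for every $f\in\mathcal C^N([-1,1]^d\to\mathbb R)$ there are parameters with $\mathcal T_N\{f_{\rm MLP}\}=\mathcal T_N\{f\}$. The least number of hidden units of such an architecture is $n^*$. The least number among architectures with at most $h$ hidden layers is $n_h^*$.

This definition demands exact equality for every target. The next lemma obtains it from a realizable family at the price of a single unit.

**Lemma 5 (From limits to exact order):** Let $F:\mathbb R^a\to S_N$ be a polynomial map which, as a family, is realizable with widths $(n_1,\dots,n_h)$. Suppose that $F(\lambda_0)=0$ and that $F'(\lambda_0)$ is surjective for some $\lambda_0$. Then $(d,n_1,\dots,n_{h-1},n_h+1)$ achieves order $N$.

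In particular, the lemma applies to every realizable linear surjection onto $S_N$.

## IV. Number of necessary and sufficient hidden units

A product of two functions which both vanish to order $k+1$ contributes nothing to $\mathcal T_N$. Consequently, when two adjacent layers are both wider than $H$, some of the weights between them are redundant.

**Proposition 6 (Necessary condition):** If an architecture achieves order $N\ge2$, then

$$D\le n+n_h+\sum_{i=1}^h\Big(n_{i-1}n_i-(n_{i-1}-H)_+(n_i-H)_+\Big). \tag{2}$$

In particular,

$$n\ge\max\Big\{2\sqrt D-2d-4,\ \frac{D}{2H+1}\Big\},\qquad\text{and}\qquad n\ge\frac{D}{H+d+1}\quad\text{if }h\le2.$$

If (2) fails, the attainable Taylor polynomials form a set of measure zero.

Without the subtracted terms, (2) is the parameter count of [1]. With them, a unit in a very wide layer contributes about $H$ degrees of freedom for each adjacent layer of width at least $H$. For $k\ge2$ the input layer is much narrower than $H$. The full contribution $2H$ therefore requires a hidden layer on each side.

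The constructions for odd orders use the following lemma. It is a form of the stationarity argument of Blomenhofer and Casarotti [10], which generalizes arguments of Ådlandsvik and of Nenashev [11].

**Lemma 7 (Translates of a subspace):** Let $T\subseteq S_N$ be a subspace of dimension $\tau\ge1$. There are $g_1,\dots,g_R\in GL_p(\mathbb R)$, with $R\le D/\tau+\tau$, such that $g_1T+\dots+g_RT=S_N$.

Applied to the tangent space at a single product, this lemma gives a surjective derivative, but not the condition $F(\lambda_0)=0$. For the second part of the next proposition it is applied instead to a block of products whose sum is zero and whose tangent spaces are nearly independent.

**Proposition 8 (Odd orders):** Let $N=2k+1\ge3$.

1) $n_2^*\le D/H+O(d^k)$.
2) $n_3^*\le\big(1+O(d^{-1/5})\big)D/(2H)$. For $N=3$ this bound also holds for $n_2^*$.

For even orders one needs two spaces of forms of degree $k$, each of dimension $(1+o(1))\sqrt D$, whose products span $S_N$. Lemma 7 is too weak for this, because its error term $\tau$ would be as large as its main term. The following lemma takes its place. A tensor is called *decomposable* if it is a tensor product of vectors.

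**Lemma 9 (Covering a tensor space):** Let $k\ge2$ and $\alpha>\binom{2k}{k}^{-1/2}$. There are an integer $t\ge1$ and subspaces $U_I,V_I\subseteq\bigotimes_{i\in I}\mathbb R^t$, indexed by the $k$-subsets $I\subset[2k]$ and each spanned by at most $\alpha t^k$ decomposable tensors, such that

$$\sum_IU_I\otimes V_{[2k]\setminus I}=\bigotimes_{i\in[2k]}\mathbb R^t. \tag{3}$$

In (3) each tensor factor is placed in the position given by its index. Counting dimensions shows that the threshold for $\alpha$ cannot be lowered.

**Proposition 10 (Even orders):** If $N\ge4$ is even, then $n_2^*\le(2+o(1))\sqrt D$.

The three propositions combine to give the main result.

**Theorem 11 (Main result):** Let $\sigma$ be smooth and not a polynomial, fix $N\ge3$, and let $d\to\infty$. If $N$ is even, then

$$\boxed{n^*\sim n_2^*\sim2\sqrt D\sim\frac{2}{\sqrt{N!}}\,d^{N/2}.}$$

If $N=2k+1$ is odd, then

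$$\boxed{n^*\sim n_3^*\sim\frac{D}{2H}\sim\frac{k!}{2\,N!}\,d^{k+1}.}$$

For $N=3$ one also has $n_2^*\sim n^*$. For every odd $N\ge5$,

$$\boxed{n_2^*\sim\frac DH\sim2\,n^*.}$$

Table I lists the first cases.

| $N$ | necessary number (1) | minimum with two hidden layers | minimum over all depths |
|---|---|---|---|
| 3 | $2d^{3/2}/\sqrt6$ | $d^2/12$ | $d^2/12$ |
| 4 | $d^2/\sqrt6$ | $d^2/\sqrt6$ | $d^2/\sqrt6$ |
| 5 | $d^{5/2}/\sqrt{30}$ | $d^3/60$ | $d^3/120$ |
| 6 | $d^3/\sqrt{180}$ | $d^3/\sqrt{180}$ | $d^3/\sqrt{180}$ |
| 7 | $d^{7/2}/\sqrt{1260}$ | $d^4/840$ | $d^4/1680$ |

TABLE I. Leading terms of the number of hidden units as $d\to\infty$.

**Remark 12 (Distribution to the layers):** For even $N$, the construction has two layers of about $\sqrt D$ units each. For $N=3$, almost all units lie in the first of two layers. For odd $N\ge5$, almost all lie in the second of three. A single hidden layer needs at least $D/(d+2)$ units by (2), so it is never asymptotically optimal. The least asymptotically optimal number of hidden layers is thus three for odd $N\ge5$, and two for all other $N\ge3$.

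**Remark 13 (Finite sizes and typical targets):** For $N=3$ and $d=100$, Proposition 6 raises the necessary number from 739 to 872. For $d=1000$ it raises it from 24,895 to 83,709. Since there are only countably many architectures, the lower bounds hold for almost every Taylor polynomial even if the architecture may depend on the target.

## V. Conclusions

For each fixed order $N\ge3$, the minimal number of hidden units has been determined up to a factor $1+o(1)$ as the number of inputs grows. Its leading term is the same for all smooth non-polynomial activation functions. Counting parameters gives the correct answer exactly when $N$ is even. Three hidden layers are always asymptotically optimal, and for odd $N\ge5$ two are not.

The proofs give no rate of convergence for even orders and no useful bounds on the weights. They also do not cover orders which grow with the number of inputs.

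## Appendix

### Proof of Lemma 3

Write $\sigma_s=\sigma^{(s)}(b)/s!$. Since $\sigma$ is not a polynomial, $b$ can be chosen with $\sigma_r\ne0$. By Taylor's formula with integral remainder, the function

$$(\varepsilon,y)\mapsto\frac{\sigma(b+\varepsilon y)-\sum_{s<r}\sigma_s\varepsilon^sy^s}{\sigma_r\varepsilon^r}$$

extends smoothly to $\varepsilon=0$, with value $y^r$. Substitute $y=g_j$, multiply by $c_{ij}$ and sum over $j$. For $\varepsilon\neq0$ the result is a linear combination of the entries of $P_{r-1}$ and the $w$ units $\sigma(b+\varepsilon g_j)$. Letting $\varepsilon\to0$ proves 1).

Constants cost nothing, so the list $g,\dots,g^r$ costs at most $r$ for each linear form $g$. The forms of a given degree have a basis of powers of linear forms, which gives 2). For 3), apply 2) to a product of at most $r$ variables, substitute the affine forms, and add. ∎

### Proof of Lemma 5

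The substitution $z=(1,x)$ identifies $S_N$ with the polynomials of degree at most $N$ in $x$. By the implicit function theorem, there are a closed ball $B\subset S_N$ of radius $r>0$ about zero and a continuous map $s:B\to\mathbb R^a$ with $F(s(y))=y$.

The set $s(B)$ is compact. Hence some network family $G$ with the given widths is so close to $F$ that the continuous map

$$\Phi(y)=\mathcal T_N\{x\mapsto G(s(y),(1,x))\}$$

satisfies $\|\Phi(y)-y\|\le r/2$ on $B$. If $\|q\|\le r/2$, then $y\mapsto q+y-\Phi(y)$ maps $B$ into itself. By Brouwer's theorem it has a fixed point, and there $\Phi(y)=q$.

The output bias of $G$ can be replaced by one more unit in the last hidden layer, with zero incoming weights and a bias at which $\sigma$ does not vanish. Thus every $q$ with $\|q\|\le r/2$ is attained by an MLP in the sense of Definition 1. Scaling the output weights gives every $q$. ∎

### Proof of Proposition 6

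Consider the smooth map from the parameters to $\mathcal T_N\{f_{\rm MLP}\}$, and its derivative at an arbitrary point. The biases and output weights contribute at most $n+n_h$ to the rank.

Let $\delta_v^i(x)=\partial f_{\rm MLP}(x)/\partial b_v^i$. By the chain rule, $\partial f_{\rm MLP}/\partial W^i_{vu}=z_u^{i-1}\delta_v^i$. The contribution of $W^i$ is therefore the image of the linear map

$$\mathbb R^{n_{i-1}}\otimes\mathbb R^{n_i}\ni a\otimes c\ \mapsto\ \mathcal T_N\{(a\cdot z^{i-1})(c\cdot\delta^i)\}.$$

The conditions $\mathcal T_k\{a\cdot z^{i-1}\}=0$ and $\mathcal T_k\{c\cdot\delta^i\}=0$ define subspaces of codimension at most $H$. Since $2k+2>N$, their tensor product lies in the kernel. So this contribution is at most $\psi(n_{i-1},n_i)$, where

$$\psi(u,v)=uv-(u-H)_+(v-H)_+.$$

If (2) fails, every parameter vector is a critical point, and by Sard's theorem the image has measure zero.

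Each product $n_{i-1}n_i$ with $i\ge2$ joins an odd and an even hidden layer, so these products sum to at most $n^2/4$. Hence (2) gives

$$D\le n^2/4+(d+2)n\le(n/2+d+2)^2,$$

which is the first bound.

Next, $\psi(u,v)\le H(u+v)$ and $\psi(d,n_1)\le dn_1$. For $h\ge2$, (2) therefore gives

$$D\le(H+d+1)n_1+(2H+1)\sum_{1<i<h}n_i+(H+2)n_h.$$

For $h=1$ it gives $D\le(d+2)n$. Since $H\ge d+1\ge2$, the other two bounds follow. ∎

### Proof of Lemma 7

The argument of [10] is repeated in the form needed here. Let $a_j$ be the dimension of $g_0T\cap(g_1T+\dots+g_jT)$ for generic $g_0,\dots,g_j$. Then $0=a_0\le a_1\le\dots\le\tau$. Let $j_0$ be the first index with $a_{j_0}>0$. A generic sum of $j_0$ translates is direct, so $j_0\le D/\tau$. Hence $a_R=a_{R+1}>0$ for some $R\le D/\tau+\tau$.

For $R+1$ generic translates, omitting any one of them therefore leaves the intersection of their sum with $g_0T$ unchanged. By exchanging translates one at a time, the intersection is the same for two $R$-tuples $g,g'$ whenever $(g_0,g,g')$ is generic. Fixing $g_0$ and $g'$ gives a vector $v\ne0$ which lies in $\sum_ig_iT$ for all $g$ in a nonempty Zariski open set $\mathcal O$.

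Fix $g\in\mathcal O$. For generic $\gamma\in GL_p(\mathbb R)$ the tuple $(\gamma^{-1}g_i)_i$ is in $\mathcal O$, so $\gamma v\in\sum_ig_iT$. By continuity this holds for all $\gamma$. The vectors $\gamma v$ span $S_N$, because $S_N$ is an irreducible representation of $GL_p(\mathbb R)$. ∎

### Proof of Proposition 8

*Step 1: Two realizable families.* Let $l_j\in S_1$ and $q_j,q'_j\in S_k$, for $j\in[w]$, depend continuously on $\lambda$. Let $\mu$ range over the $H$ monomials of degree $k$, and write $q_j=\sum_\mu q_{j\mu}\mu$, and likewise for $q_j'$.

The family

$$\sum_jl_j^{k+1}q_j=\sum_\mu\mu\cdot\sum_jq_{j\mu}l_j^{k+1} \tag{4}$$

is realizable with widths $(w+O(p^k),\,O(p^k))$. By Lemma 3, parts 1) and 2), the first layer supplies all polynomials of degree at most $k$ and all $l_j^{k+1}$. The right side of (4) is a sum of $H$ products of two linear forms in these outputs, so part 3) gives the second layer.

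For $k\ge2$, the family

$$\sum_jl_jq_jq_j'=\sum_\mu\mu\cdot\sum_jq'_{j\mu}l_jq_j \tag{5}$$

is realizable with widths $(O(p^k),\,w+O(p^k),\,O(p^k))$. The first layer supplies the $p$ variables and the $H$ monomials $\mu$. Regard these as independent inputs of the second layer, so that $l_j$ and $q_j$ are linear forms.

For fixed $\varepsilon\ne0$, these inputs together with all $(l_j+\varepsilon q_j)^2$ cost $w+O(p^k)$, by parts 1) and 2). The $l_j^2$ involve only $p$ inputs and together cost $O(p^2)$, which is $O(p^k)$. Since

$$\frac{(l_j+\varepsilon q_j)^2-l_j^2}{2\varepsilon}\to l_jq_j,$$

the second layer can supply all $\mu$ and all $l_jq_j$. The third layer forms the $H$ products in (5).

*Step 2: Proof of 1).* Apply Lemma 7 to $T=z_1^{k+1}S_k$, which has dimension $H$. This gives fixed linear forms $l_1,\dots,l_w$, with $w\le D/H+H$, for which (4) is a linear surjection in $(q_1,\dots,q_w)$. Lemma 5 now applies.

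*Step 3: A block with sum zero.* Let $m=\lfloor p^{1/5}\rfloor$ with $p$ large. Choose $3m+1$ distinct variables and call them $a_i,b_i,c_i$ ($i\in[m]$) and $u$. Put $\bar b=\frac1m\sum_jb_j$. From $\sum_j(a_i+b_j)^2=m(a_i+\bar b)^2+\sum_j(b_j-\bar b)^2$ one obtains

$$\sum_{i,j}(a_i+b_j)^2c_i-m\sum_i(a_i+\bar b)^2c_i-\sum_j(b_j-\bar b)^2\Big(\sum_ic_i\Big)=0.$$

Write this as $\sum_\nu A_\nu^2B_\nu=0$, with $m^2+2m$ pairs of linear forms $A_\nu,B_\nu$. Define a polynomial map $\Psi$ and a base point as follows.

- For $k=1$, let $\Psi=\sum_\nu l_\nu^2q_\nu$, with base point $(l_\nu,q_\nu)=(A_\nu,B_\nu)$.
- For $k\ge2$, let $\Psi=\sum_\nu l_\nu q_\nu q'_\nu$, with base point $(l_\nu,q_\nu,q_\nu')=(A_\nu,u^{k-1}A_\nu,u^{k-1}B_\nu)$.

In both cases $\Psi$ vanishes at the base point, and the image of its derivative there contains all the spaces $u^{k-1}A_\nu^2S_k$ and $u^{k-1}A_\nu B_\nu S_k$.

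The $2m^2$ quadrics $(a_i+b_j)^2$ and $(a_i+b_j)c_i$ are linearly independent, because each monomial $a_ib_j$ or $b_jc_i$ occurs in only the corresponding quadric. Multiply them by $u^{k-1}$ and by the monomials of degree $k$ in the other $p-3m-1$ variables. The resulting forms are independent. They span a subspace $T$ of the image of the derivative, with dimension

$$\tau=2m^2H\big(1-O(m/p)\big).$$

*Step 4: Proof of 2).* Choose $g_1,\dots,g_R$ for this $T$ by Lemma 7. Let $F$ be the sum of $R$ copies of $\Psi$ with separate arguments. Define $\lambda_0$ by applying $g_\rho$ to all forms in the base point of the $\rho$th copy. Since $\Psi$ commutes with linear changes of variables, $F(\lambda_0)=0$, and the image of $F'(\lambda_0)$ contains $\sum_\rho g_\rho T=S_N$.

The family $F$ has the form (4) if $k=1$ and the form (5) if $k\ge2$, with

$$w=(m^2+2m)R\le\Big(1+O\Big(\frac1m+\frac mp\Big)\Big)\frac D{2H}+O(m^4p^k).$$

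As $D/H$ has order $p^{k+1}$, the right side is $(1+O(p^{-1/5}))D/(2H)$. Step 1 and Lemma 5 complete the proof. ∎

### Proof of Lemma 9

The case $k\ge3$ needs a lemma on two tensor factors. It belongs to the theory of general quiver representations of Schofield [12] and Crawley-Boevey [13]. Here it is deduced from the following known theorem, stated in [14, Thm. 1.4, items 3 and 5].

*Let $A_1,\dots,A_q$ be complex square matrices of a common size such that $\dim\sum_iA_iX\ge\dim X$ for every subspace $X$. Then $\sum_iA_i\otimes B_i$ is invertible for some complex square matrices $B_i$ of a common size.*

**Lemma 14:** Let $m\in\mathbb N$, and let $\beta\in(0,1)$ be rational with $m\beta(1-\beta)\ge1$. There are nonzero finite-dimensional real spaces $E,G$ and subspaces $E_l\subseteq E$ and $G_l\subseteq G$, for $l\in[m]$, such that

$$\dim E_l\le\beta\dim E,\qquad\dim G_l\le\frac{\dim G}{m\beta},\qquad\sum_lE_l\otimes G_l=E\otimes G.$$

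*Proof.* Choose a positive integer $r$ such that $v=\beta r$ is an integer. Let $\pi_1,\dots,\pi_m:\mathbb C^r\to\mathbb C^v$ be surjections whose kernels $K_l$ are generic. The first claim is that

$$\sum_l\dim\pi_l(Z)\ge m\beta\dim Z\qquad\text{for all subspaces }Z\subseteq\mathbb C^r. \tag{6}$$

Let $z=\dim Z$. The cases $z=0$ and $z=r$ are clear, so assume $0<z<r$. For fixed $Z$ and any possible value $y$, the subspaces $K$ of codimension $v$ with $\dim(Z\cap K)=y$ form a subset of codimension $\varphi(y)=y(v-z+y)$ in their Grassmannian. The space $Z$ varies in a Grassmannian of dimension $z(r-z)$. So if $\sum_l\varphi(y_l)>z(r-z)$, the tuples $(K_l)$ which admit some $Z$ with intersection dimensions $(y_l)$ lie in a proper subvariety. There are finitely many choices of $z$ and $(y_l)$. For generic kernels, every $Z$ therefore satisfies

$$\sum_l\varphi(y_l)\le z(r-z)\le m\beta(1-\beta)z(r-z)=m\,\varphi\big((1-\beta)z\big).$$

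The function $\varphi$ is convex, and it is strictly increasing for $y\ge(z-v)_+$. This range contains all $y_l$ and $(1-\beta)z$. Hence the mean of the $y_l$ is at most $(1-\beta)z$, which is (6).

Now consider the linear space of maps

$$(\pi_l\otimes Q_l)_{l\in[m]}:\ \mathbb C^r\otimes\mathbb C^{mv}\to\bigoplus_{l\in[m]}\mathbb C^v\otimes\mathbb C^r,$$

where the $Q_l:\mathbb C^{mv}\to\mathbb C^r$ are arbitrary. Domain and codomain have the same dimension. For a subspace $X$ of the domain, let $Z$ be the smallest subspace with $X\subseteq Z\otimes\mathbb C^{mv}$. Taking one $Q_l$ of rank one and the others zero shows that the images of $X$ span $\bigoplus_l\pi_l(Z)\otimes\mathbb C^r$. By (6), this space has dimension at least $mv\dim Z\ge\dim X$.

The quoted theorem gives $e\ge1$ and maps $Q_l:\mathbb C^{mve}\to\mathbb C^{re}$ for which $(\pi_l\otimes Q_l)_l$ is invertible. Its determinant is thus a nonzero polynomial in the entries of the $\pi_l$ and $Q_l$, so these entries can be chosen real. Transposition proves the lemma, with $E=\mathbb R^r$, $G=\mathbb R^{mve}$, $E_l=\operatorname{im}\pi_l^\top$ and $G_l=\operatorname{im}Q_l^\top$. ∎

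For the proof of Lemma 9, put $M=\binom{2k}{k}$ and $a=M^{-1/2}$.

*The case $k\ge3$.* The first tensor factor will be cut into direct summands which are covered separately; compare the use of this device in [15].

Each of the $M$ ordered splits $(I,[2k]\setminus I)$ has a *near side*, which contains $1$, and a *far side*. The far side has $k$ elements, so it meets $C=\{2,\dots,k+1\}$. Let each split distribute a unit mass equally among the elements of $C$ on its far side. By symmetry, each element of $C$ receives mass $M/k$. Hence any $s$-subset of $C$ meets the far sides of at least $sM/k$ splits.

By Hall's theorem, each $j\in C$ can be assigned $\lfloor M/k\rfloor$ splits having $j$ on the far side, with no split used twice. Assign each remaining split to any element of $C$ on its far side. This partitions the splits into classes of sizes $m_j\ge\lfloor M/k\rfloor$, for $j\in C$.

One has $\lfloor M/k\rfloor a(1-a)>1$. For $k=3$ the left side is $6/\sqrt{20}-3/10>1.04$. For $k\ge4$ one has $M\ge4k^2$ and $a\le1/8$, so the left side is at least $(2-a)(1-a)>1$. Choose a rational $\beta\in(a,\alpha)$ with $\lfloor M/k\rfloor\beta(1-\beta)>1$.

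For each $j\in C$, apply Lemma 14 with $m=m_j$, obtaining spaces $E^{(j)}$ and $G^{(j)}$. The conclusion of that lemma is preserved if either space, together with its subspaces, is tensored with an auxiliary space. One may therefore assume that $\dim G^{(j)}=m_jg$ and $\dim E^{(j)}=Mg$ for a common integer $g$. Put $t=Mg$. Identify the first factor $\mathbb R^t$ with $\bigoplus_jG^{(j)}$, and the $j$th factor with $E^{(j)}$.

Each split in class $j$ thus receives a subspace of the first factor, of dimension at most $t/(M\beta)\le\beta t$, and a subspace of the $j$th factor, of dimension at most $\beta t$. Tensor the former with the full remaining factors of the near side, and the latter with those of the far side. This defines $U_I$ and $V_{[2k]\setminus I}$, each spanned by at most $\beta t^k$ decomposable tensors. The splits of class $j$ together span $G^{(j)}\otimes(\mathbb R^t)^{\otimes(2k-1)}$. Summing over $j$ gives (3).

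*The case $k=2$.* Here $6a^2=1$. Put $c=(3a-1)/2$ and $\eta=3-6a$. Let $\omega(x)=6a-5/3$ for $x<\eta$, and $\omega(x)=7a-2$ otherwise. Define five subsets of the unit square, whose coordinates are named by the subscripts:

$$\begin{aligned}
A_{13}&=\{x_3<1/3\ \text{ or }\ x_1<c\},& B_{24}&=\{x_4<\eta\ \text{ or }\ x_2<1-a\},\\
A_{23}&=\{x_3\ge1/3\ \text{ and }\ x_2<3a/2\},& B_{14}&=\{x_1\ge1-\omega(x_4)\},\\
&&B_{34}&=\{x_3\ge1/3\ \text{ or }\ x_4\ge\eta\}.
\end{aligned}$$

The sets $A_{13}$ and $A_{23}$ have area $a$. The sets $B_{24}$, $B_{14}$ and $B_{34}$ have area $2a$, since

$$1-(1-\eta)a=\eta(6a-\tfrac53)+(1-\eta)(7a-2)=1-\tfrac\eta3=2a.$$

Fix $(x_3,x_4)$ and consider the points $(x_1,x_2)$ covered by $(A_{13}\times B_{24})\cup(A_{23}\times B_{14})$. If $(x_3,x_4)\notin B_{34}$, the whole square is covered. Otherwise the covered set is one of three fixed sets. Because $c+\omega<1$, their areas are

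$$\begin{array}{ll}
1-a&(x_3<1/3,\ x_4\ge\eta),\\
c+\frac{3a}2(6a-\frac53)=1-a&(x_3\ge1/3,\ x_4<\eta),\\
c(1-a)+\frac{3a}2(7a-2)=1-a&(x_3\ge1/3,\ x_4\ge\eta).
\end{array}$$

Divide each axis into $t$ equal intervals. For each of the five sets $X$, let $\hat X$ be the span of the basis tensors $e_i\otimes e_j$ whose grid cells meet $X$. Its dimension is $\operatorname{area}(X)\,t^2+O(t)$. Let $\Omega_1,\Omega_2,\Omega_3\subseteq[t]^2$ index the cells lying entirely in the three uncovered regions. Each has at most $at^2$ elements.

Let $\hat A_{12}$ be spanned by $\lfloor at^2\rfloor$ generic decomposable tensors. Decomposable tensors span $\mathbb R^t\otimes\mathbb R^t$, so surjectivity of the coordinate projection $\hat A_{12}\to\mathbb R^{\Omega_s}$ is a nonempty Zariski open condition. Hence it holds for $s=1,2,3$ simultaneously. It follows that

$$\hat A_{13}\otimes\hat B_{24}+\hat A_{23}\otimes\hat B_{14}+\hat A_{12}\otimes\hat B_{34}=(\mathbb R^t)^{\otimes4}.$$

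To see this, fix the last two indices $(i_3,i_4)$ and a point in their grid cell. If the point is outside $B_{34}$, the first summand contains all basis tensors with these last indices. Otherwise the first two summands contain all of them except possibly those with $(i_1,i_2)$ in one $\Omega_s$. In that case $e_{i_3}\otimes e_{i_4}\in\hat B_{34}$, and the third summand supplies the missing coordinates.

For $I\in\{12,13,23\}$ put $U_I=V_I=\hat A_I$, and divide the basis of $\hat B_{[4]\setminus I}$ as evenly as possible between $U_{[4]\setminus I}$ and $V_{[4]\setminus I}$. Then (3) holds. Each space is spanned by at most $at^2+O(t)$ decomposable tensors, which is at most $\alpha t^2$ for large $t$. ∎

### Proof of Proposition 10

Fix $\alpha>\binom{2k}k^{-1/2}$, take $t$ from Lemma 9, and put $e=\lfloor\alpha t^k\rfloor$. In this proof the implied constants may also depend on $\alpha$. Surplus inputs can be set to zero. So, after increasing $p$ by a factor $1+o(1)$, one may assume $p=tm^2$ for an integer $m$. Put $L=m+N-1$.

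*Step 1: Groups of linear forms.* Name the variables $z_{a,i,c}$, with $a\in[t]$ and $i,c\in[m]$. For $j\in[L]$, $i\in[m]$ and $\xi\in\mathbb R^t$, let

$$y_{j,i}(\xi)=\sum_{a,c}\xi_a\,j^{\,c-1}z_{a,i,c}.$$

The *group* $Y_j$ is the span of these forms for fixed $j$. It has dimension $tm$. By the invertibility of Vandermonde matrices, any $m$ groups span $S_1$.

For $r\le N$, the space $S_r$ is spanned by products of $r$ forms from *distinct* groups. This follows by induction on $r$: a product of fewer than $N$ such forms leaves at least $m$ groups unused, and a further linear factor can be expanded in these groups. (This is a block version of the products of affine forms in general position used in [16].)

*Step 2: A linear surjection.* For each $k$-subset $I\subset[L]$, choose two lists of $e$ tuples $(\xi_j)_{j\in I}$ of vectors in $\mathbb R^t$. Let $U_I$ and $V_I$ be the spans of the corresponding decomposable tensors. For a given $2k$-subset $J\subseteq[L]$, the condition

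$$\sum_{I\subset J,\ |I|=k}U_I\otimes V_{J\setminus I}=\bigotimes_{j\in J}\mathbb R^t \tag{7}$$

is Zariski open in the chosen vectors, and by Lemma 9 it can be satisfied. A generic choice therefore satisfies it for all $J$.

Each tuple gives a *box* of $m^k$ products $\prod_{j\in I}y_{j,i_j}(\xi_j)$, indexed by $(i_j)\in[m]^I$. Let $u_1,\dots,u_w$ be the products from all the first lists, and $u'_1,\dots,u'_w$ those from all the second lists. Then

$$w=e\,m^k\binom Lk\le(1+o(1))\,\frac{\alpha p^k}{k!}.$$

For $\lambda\in\mathbb R^{w\times w}$ define

$$F(\lambda)=\sum_\nu u_\nu v_\nu,\qquad v_\nu=\sum_\mu\lambda_{\nu\mu}u'_\mu.$$

For fixed $J$ and $(i_j)\in[m]^J$, apply the linear map $\bigotimes_j\xi_j\mapsto\prod_jy_{j,i_j}(\xi_j)$ to (7). This shows that the image of $F$ contains every product $\prod_{j\in J}y_{j,i_j}(\xi_j)$. By Step 1, $F$ is a linear surjection onto $S_N$.

*Step 3: The first layer.* Let $\mathcal W$ be the span of all polynomials of degree at most $k$ in the forms of at most $k-1$ groups. There are $O(m^{k-1})$ choices of groups, each involving $O(m)$ independent linear forms. Thus $\dim\mathcal W=O(m^{2k-1})$, and by Lemma 3, part 2), a basis of $\mathcal W$ costs $O(m^{2k-1})$. By Step 1, $\mathcal W$ contains all polynomials of degree less than $k$, and in particular all linear forms.

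Let $\ell_\nu$ be the sum of the $k$ factors of $u_\nu$, and define $\ell'_\nu$ likewise for $u'_\nu$. In the multinomial expansion of $\ell_\nu^k$, every term other than $k!\,u_\nu$ omits a group. Hence

$$\ell_\nu^k-k!\,u_\nu\in\mathcal W,\qquad(\ell'_\nu)^k-k!\,u'_\nu\in\mathcal W. \tag{8}$$

By Lemma 3, part 1), a basis of $\mathcal W$ together with all $(\ell'_\nu)^k$ costs at most $w+O(m^{2k-1})$. By (8), this also supplies all $u'_\nu$.

For each of the $O(m^k)$ boxes from the first lists, the first layer also supplies the power sums

$$\pi_{j,r}=\sum_{i\in[m]}y_{j,i}(\xi_j)^r,\qquad j\in I,\quad 0\le r\le N+1.$$

They cost $O(m)$ per box and $O(m^{k+1})$ in total. Since $k\ge2$, the first layer has width $w+O(m^{2k-1})$.

*Step 4: The second layer.* Put

$$P_s=\sum_\nu\ell_\nu^s,\qquad G_s=\sum_\nu\ell_\nu^sv_\nu.$$

Each of the polynomials

$$P_0,\dots,P_{N+1},\qquad G_0,\dots,G_{k-1},\qquad G_k-k!\,F \tag{9}$$

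can be computed from the outputs of the first layer at cost $O(m^{2k-1})$. For $P_s$, the contribution of one box is

$$\sum_{\sum_js_j=s}\frac{s!}{\prod_js_j!}\prod_{j\in I}\pi_{j,s_j},$$

so $P_s$ is a combination of $O(m^k)$ products of $k$ outputs. Each of the other polynomials in (9) has the form $\sum_\nu r_\nu v_\nu$ with fixed $r_\nu\in\mathcal W$, by Step 3. Expanding the $r_\nu$ in the basis of $\mathcal W$ rewrites it as a sum of $\dim\mathcal W$ products of two linear forms in the outputs. In both cases Lemma 3, part 3), gives the stated cost.

Write $\sigma_s=\sigma^{(s)}(b)/s!$ and choose $b$ with $\sigma_{k+1}\ne0$. Add to the second layer the $w$ units $\sigma(b+\varepsilon\ell_\nu+\varepsilon^{k+1}v_\nu)$. Their arguments are affine in the outputs of the first layer. Since $2k+2=N+2$, Taylor expansion in $\varepsilon$ gives

$$\sum_\nu\sigma(b+\varepsilon\ell_\nu+\varepsilon^{k+1}v_\nu)=\sum_{s=0}^{N+1}\sigma_s\varepsilon^sP_s+\sum_{s=0}^k(s+1)\sigma_{s+1}\varepsilon^{k+1+s}G_s+O(\varepsilon^{N+2}).$$

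The remainder estimate holds, together with its input derivatives, uniformly on compact sets of $(\lambda,z)$.

Subtract the terms containing $P_0,\dots,P_{N+1}$ and $G_0,\dots,G_{k-1}$, and divide by $(k+1)\sigma_{k+1}\varepsilon^{N+1}$. This leaves $G_k+O(\varepsilon)$. Subtracting the last polynomial in (9) and dividing by $k!$ leaves $F+O(\varepsilon)$. For every $\varepsilon\ne0$, this family is realizable with two layers of width $w+O(m^{2k-1})$, and the widths do not depend on $\varepsilon$. Hence $F$ is realizable with the same widths.

Since $m^{2k-1}=o(p^k)$, Lemma 5 gives $n_2^*\le(2\alpha+o(1))p^k/k!$. Finally,

$$\binom{2k}k^{-1/2}\frac{p^k}{k!}=\frac{p^k}{\sqrt{N!}}\sim\sqrt D,$$

and $\alpha$ can be taken arbitrarily close to $\binom{2k}k^{-1/2}$. ∎

### Proof of Theorem 11

One has $n^*\le n_3^*\le n_2^*$, $D\sim d^N/N!$ and $H\sim d^k/k!$.

For even $N\ge4$, $d=o(\sqrt D)$. Proposition 6 therefore gives $n^*\ge(2-o(1))\sqrt D$, and Proposition 10 gives the matching upper bound for $n_2^*$.

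For odd $N$, Proposition 6 gives $n^*\ge D/(2H+1)$. Proposition 8, part 2), gives the matching upper bound for $n_3^*$, and for $n_2^*$ when $N=3$.

For odd $N\ge5$, $d=o(H)$. The bounds

$$\frac D{H+d+1}\le n_2^*\le\frac DH+O(d^k)$$

from Propositions 6 and 8 then give $n_2^*\sim D/H$. ∎
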